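# Sign-Perturbed Sums Without Symmetry: Sharp Non-Asymptotic Confidence Bounds for Linear Regression Models of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method of Csáji, Campi and Weyer gives regions with an exact confidence probability $p$ when the noise terms are independent and symmetric. We remove the symmetry assumption and leave the algorithm unchanged. For independent zero-mean noise satisfying a moment condition, the confidence probability differs from $p$ by at most $Ch/\sqrt d$, where $d$ is the number of parameters and $h\le 1/2$ is the largest leverage. For $d=2$ the bound has an extra factor $\log^2(1/h)$. With $n$ balanced regressors the error is thus of order $\sqrt d/n$. The noise may be nonstationary and discrete, and $d$ may be proportional to $n$. The order $h/\sqrt d$ is attained for every $d$. The result depends on SPS using a fixed number of perturbed sums: if this number is unrestricted, the error can be of order $1/\sqrt n$.

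**Index Terms:** system identification, confidence regions, finite sample properties, asymmetric noise, randomization tests.

## I. Introduction

A confidence region is useful only if its stated probability can be trusted for the data at hand. For linear regression, Csáji, Campi and Weyer [1] achieved this with the *Sign-Perturbed Sums* (SPS) method. Their main theorem says that, for independent noise terms that are symmetric about zero, the SPS region covers the true parameter with exactly the prescribed probability. Later work has studied the size of the regions [2], [3], ARX systems with jointly symmetric noise [4], and vector observations [5]. In all these results the finite-sample confidence guarantee rests on symmetry.

Measurement noise is often skewed, however, and counts or quantized signals do not even have densities. The closest earlier work is by Carè, Csáji and Campi [6]. They analyzed the robustness of SPS to asymmetry and proposed a robustified version. They also gave an exact method for noise with zero conditional median, built around the least-absolute-deviation estimate. Kolumbán, Vajk and Schoukens [7] replaced signs by permutations, which requires exchangeable noise. For arbitrary zero-mean noise, informative exact regions cannot be expected [8]. The natural question is therefore how much confidence SPS itself can lose, and this paper determines the order of that loss.

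Our contributions are the following:

1. The exact confidence theorem of [1] is extended to asymmetric noise. The error is at most $Ch/\sqrt d$ for every $d\neq2$, and $Ch\log^2(1/h)$ for $d=2$. No density, Cramér condition or stationarity is assumed.
2. The leading error term is computed in examples, which show that the order $h/\sqrt d$ cannot be improved.
3. The bound is shown to be false if uniformity in the number of perturbed sums is demanded. In low dimension it therefore does not follow from an accurate approximation of the resampling distribution.

Section II states the assumptions and Section III recalls SPS. Section IV gives the results and compares them with bootstrap theory, and Section V concludes. The proofs are in the appendices.

## II. Problem Setting

### A. Data Generation

The data are generated by
$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,$$
with deterministic regressors $\varphi_t\in\mathbb R^d$. Random regressors that are independent of the noise are covered by conditioning.

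### B. Basic Assumptions

- **A1** *(independence):* $N_1,\dots,N_n$ are independent.
- **A2** *(invertibility):* $R_n\triangleq\frac1n\sum_t\varphi_t\varphi_t^{\mathrm T}$ is nonsingular.
- **A3** *(moments):* for some $\sigma>0$, some $K<\infty$ and all $t$,
$$\mathbb E N_t=0,\qquad \mathbb E N_t^2\ge\sigma^2,\qquad \mathbb E N_t^8\le K\sigma^8 .$$

The algorithm uses neither $\sigma$ nor $K$. The normalized regressors and their *leverages* are
$$x_t\triangleq(nR_n)^{-1/2}\varphi_t,\qquad h_t\triangleq\|x_t\|^2,\qquad h\triangleq\max_t h_t .$$
Thus $\sum_t x_tx_t^{\mathrm T}=I_d$ and $\sum_t h_t=d$.

### C. Example

Consider an FIR model with inputs bounded by $\bar U$ and with $R_n\succeq cI_d$. Then $h\le \bar U^2d/(cn)$. We call regressors with $h=O(d/n)$ *balanced*.

## III. The Sign-Perturbed Sums Method

### A. Confidence Region Construction

We use the construction of [1]. Fix integers $m>q>0$ and put $p=1-q/m$. Let $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, $1\le i\le m-1$, be i.i.d. random signs independent of the noise. Define
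$$S_i(\theta)\triangleq R_n^{-1/2}\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^{\mathrm T}\theta).$$
The region $\widehat\Theta_n$ consists of those $\theta$ for which $\|S_0(\theta)\|$ is among the $m-q$ smallest of the $m$ Euclidean norms $\|S_i(\theta)\|$. Ties are broken by an independent uniform random permutation. We study
$$p_n\triangleq\mathbb P(\theta^*\in\widehat\Theta_n),$$
which is determined by the norms of
$$V_i\triangleq\sqrt n\,S_i(\theta^*)=\sum_t\alpha_{i,t}N_tx_t .$$
Theorem 1 of [1] states that $p_n=p$ under A1 and A2 if every $N_t$ is symmetric about zero.

### B. Intuitive Idea

Let $I$ and $J$ be the sets of times at which $\alpha_{1,t}=1$ and $\alpha_{1,t}=-1$, respectively, and put
$$A\triangleq\sum_{t\in I}N_tx_t,\qquad B\triangleq\sum_{t\in J}N_tx_t .$$
Then $V_0=A+B$, $V_1=A-B$, and
$$\|V_0\|^2-\|V_1\|^2=4A^{\mathrm T}B. \tag{1}$$
Given the signs, $A$ and $B$ are independent. The comparison of $V_0$ with $V_1$ is fair if *either* of them is symmetric, so its bias should be a product of two small quantities.

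For fixed $m$, the whole ranking reduces to one weighted comparison of this kind, up to a second-order error. The main work is to control the jump of $\operatorname{sgn}(A^{\mathrm T}B)$ when the noise is discrete.

## IV. Theoretical Results

### A. Confidence Without Symmetry

We measure the asymmetry of $N_t$ by
$$\beta_t^2\triangleq\mathbb E\Big[\big(\mathbb E[\operatorname{sgn}N_t\mid |N_t|\,]\big)^2\Big],$$
which vanishes exactly when $N_t$ is symmetric. Let $\ell\triangleq\log(1/h)$ if $d=2$, and $\ell\triangleq1$ otherwise.

**Theorem 1.** *Assume A1 and A2.*

*(i) We have $|p_n-p|\le\sum_t\beta_t^2$.*

*(ii) If also A3 holds and $h\le1/2$, then*
$$|p_n-p|\;\le\;C\,\frac{h\,\ell^2}{\sqrt d},$$
*where $C$ depends only on $K$ and $m$.*

The proof is in Appendices A–C. Part (i) is a short consequence of the theorem of [1], and reduces to it for symmetric noise. Part (ii) is the main result, and it does not require the asymmetry to be small.

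For balanced regressors and $d\ne2$ the error is $O(\sqrt d/n)$. It is $O(1/n)$ for a fixed model order, and $O(1/\sqrt n)$ when $d$ is proportional to $n$. Since the algorithm is unchanged, its regions remain star convex. The outer ellipsoid of [1] has confidence at least $p-Ch\ell^2/\sqrt d$.

### B. Sharpness

Let $\phi$ be the standard normal density, and let $\mu_d\asymp\sqrt d$ be the expected norm of a standard Gaussian vector in $\mathbb R^d$.

**Theorem 2.** *Let $n=kd$ with $k\ge2$, and let each coordinate vector of $\mathbb R^d$ occur $k$ times as a regressor, so that $h=1/k$. In (a) and (b), let the variables $N_t+1$ be i.i.d. standard exponential.*

*(a) For every $d$, with $m=2$ and $q=1$,*
$$\lim_{k\to\infty}k\,(p_n-p)=\frac{\mu_d}{3}\sqrt{\frac2\pi}\;\frac{2d-7}{(d+2)(d+4)} .$$

*(b) For every $k$, $m$ and $q$,*
$$\lim_{d\to\infty}\sqrt d\,(p_n-p)=\frac23\binom k2^{-1/2}\mathbb E\big[(1+2T^2)\phi(T)\big],$$
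*where $T$ is the $(m-q)$th smallest of $m-1$ independent standard normal variables.*

*(c) Let $d=1$, and let the $N_t$ be i.i.d. with zero mean and values in $\{-1,\sqrt2\}$. There is $c>0$ such that $\sup_{m,q}|p_n-p|\ge c/\sqrt n$ for all large $n$.*

The proof is in Appendix D. In both (a) and (b) the error has order $h/\sqrt d$. Part (c) shows that the dependence of $C$ on $m$ cannot be removed from Theorem 1.

### C. Comparison to Bootstrap

At $\theta^*$, SPS is a wild bootstrap test with random signs as multipliers. Higher-order expansions for such tests are known for scalar $t$-statistics [9], [10], but their validity rests on smoothness conditions. In growing dimension, Spokoiny and Zhilova [11] obtained a coverage error of order $(d^3/n)^{1/8}$. The bounds of Fang and Koike [12] for balls, which they apply to the wild bootstrap, have order $n^{-1/8}+(d/n)^{1/6}$, or $d/\sqrt n$ up to a logarithm. These results cover more general statistics, with slower rates than Theorem 1.

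Without smoothness, the rate $1/n$ is known for the Gaussian approximation of a quadratic form of an i.i.d. sum. Bentkus and Götze [13] proved it for $d\ge9$, and Götze and Zaitsev [14] for $d\ge5$. Theorem 1 concerns a data-dependent ranking and summands with different distributions. It also identifies the dependence on $d$ and includes $d\le4$.

Our proof borrows several ideas.

- The decoupling in Lemma 4(b), and the use of a multiplicative inequality with a gap argument in Lemma 7, follow [13].
- Compound Poisson majorants and their level sets are classical in anti-concentration; see Halász [15].
- The cosine inequality in Lemma 4(c) is of the kind used in [16].
- Rational approximation is used in Lemma 6 as in the circle method.
- The quadratic effect of median bias on scalar coverage also underlies the HulC method [17].

## V. Summary and Conclusion

With independent, zero-mean, asymmetric noise, the confidence error of SPS is at most of order $h/\sqrt d$, and this order is attained. The one exception is $d=2$, where we do not know whether the factor $\log^2(1/h)$ is needed. The constant produced by the proof is large and has not been evaluated, so the theorem does not yet supply a numerical correction to $p$. Practical constants and dependent noise are left for further work.

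## References

[1] B. Cs. Csáji, M. C. Campi, and E. Weyer, "Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models," *IEEE Trans. Signal Process.*, vol. 63, pp. 169–181, 2015. arXiv:1807.08216.

[2] E. Weyer, M. C. Campi, and B. Cs. Csáji, "Asymptotic properties of SPS confidence regions," *Automatica*, vol. 82, 2017.

[3] S. Szentpéteri and B. Cs. Csáji, "Finite sample analysis of distribution-free confidence ellipsoids for linear regression," arXiv:2409.08801.

[4] A. Carè, E. Weyer, B. Cs. Csáji, and M. C. Campi, "Signed-perturbed sums estimation of ARX systems: Exact coverage and strong consistency," *SIAM J. Control Optim.*, vol. 63, pp. 1902–1928, 2025.

[5] R. Zinovev, "Confidence regions for a mean from sign-flipped residuals," arXiv:2611.40514.

[6] A. Carè, B. Cs. Csáji, and M. C. Campi, "Sign-Perturbed Sums (SPS) with asymmetric noise: Robustness analysis and robustification techniques," in *Proc. IEEE Conf. Decision and Control*, 2016.

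[7] S. Kolumbán, I. Vajk, and J. Schoukens, "Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets," *Automatica*, vol. 51, 2015.

[8] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, vol. 27, 1956.

[9] R. Davidson and E. Flachaire, "The wild bootstrap, tamed at last," *J. Econometrics*, vol. 146, 2008.

[10] A. Djogbenou, J. G. MacKinnon, and M. Ø. Nielsen, "Asymptotic theory and wild bootstrap inference with clustered errors," *J. Econometrics*, vol. 212, 2019.

[11] V. Spokoiny and M. Zhilova, "Bootstrap confidence sets under model misspecification," *Ann. Statist.*, vol. 43, 2015.

[12] X. Fang and Y. Koike, "Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls," arXiv:2009.00339.

[13] V. Bentkus and F. Götze, "Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces," *Probab. Theory Related Fields*, vol. 109, pp. 367–416, 1997.

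[14] F. Götze and A. Yu. Zaitsev, "Explicit rates of approximation in the CLT for quadratic forms," *Ann. Probab.*, vol. 42, 2014.

[15] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[16] A. Koldobsky and S. Montgomery-Smith, "Inequalities of correlation type for symmetric stable random vectors," *Statist. Probab. Lett.*, vol. 28, 1996.

[17] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, "The HulC: Confidence regions from convex hulls," *J. R. Stat. Soc. B*, vol. 86, 2024.

[18] V. V. Petrov, *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] V. Bentkus, "A Lyapunov-type bound in $\mathbb R^d$," *Theory Probab. Appl.*, vol. 49, 2005.

[21] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

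## Appendix A. Proof of Theorem 1: Preliminaries and Part (i)

Rescaling the noise does not change $p_n$, so we take $\sigma=1$. Positive constants $C,c$ depend only on $K$ and $m$, and may change from line to line. We use the standard inequalities of Esseen and Berry–Esseen [18], and of McDiarmid and Efron–Stein [19].

Let $P_t$ be the law of $N_t$. Let $\bar P_t$ be the average of the laws of $N_t$ and $-N_t$, and put $\Delta_t=P_t-\bar P_t$. We write $\bar{\mathbb E}$ for expectation when the noise terms are independent with laws $\bar P_t$. By [1, Theorem 1], the confidence probability for this symmetrized noise is $p$.

For $0\le\lambda\le1$, the *$\lambda$-noise* has independent terms with laws $\bar P_t+\lambda\Delta_t$. These are mixtures of the laws of $\pm N_t$, so they inherit A3.

### Proof of Theorem 1(i)

The conditional probability $a(N)$ of the event $\theta^*\in\widehat\Theta_n$ is an even function of the noise vector $N$. The densities $r_t=d\Delta_t/d\bar P_t$ are odd, and $\bar{\mathbb E}r_t^2=\beta_t^2$. Expanding $\prod_t(1+r_t)$ gives
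$$p_n-p=\bar{\mathbb E}\Big[(a-\tfrac12)\sum_{S}\prod_{t\in S}r_t\Big],$$
where $S$ runs over the nonempty sets of even size. The products are orthogonal. With $b=\sum_t\beta_t^2$, Cauchy–Schwarz gives $|p_n-p|\le\frac12\sqrt{\cosh b-1}$. This is at most $b$ if $b\le1$, and the claim is trivial otherwise. $\Box$

### Lemmas for part (ii)

From now on A3 holds. Let $Z_i$ be obtained from $\|V_i\|$ by a strictly increasing function, the same for all $i$, which may depend on $|N_1|,\dots,|N_n|$. Let $F$ be the conditional distribution function of $Z_1$ given $N$. For a nonrandom continuous distribution function $H$, put $D=\sup_z|F(z)-H(z)|$. Define
$$g(u)=\mathbb P\big(\mathrm{Bin}(m-1,u)<m-q\big),\qquad w=\tfrac12g'(H),\qquad \chi=g(H)+g'(H)(\tfrac12-H).$$
Note that $w$ and $\chi$ are polynomials in $H$.

**Lemma 1.** *With $\Psi=\chi(Z_0)+w(Z_0)\operatorname{sgn}(Z_0-Z_1)$,*
$$|p_n-p|\le C\,\mathbb ED^2+|\mathbb E\Psi-\bar{\mathbb E}\Psi| .$$

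*Proof.* Break ties with i.i.d. uniform variables $\upsilon_i$, and put
$$U_i=F(Z_i-)+\upsilon_i\big(F(Z_i)-F(Z_i-)\big).$$
Every $Z_i$, including $Z_0$, is an atom of $F$. So the $U_i$ are almost surely ordered as in SPS. Given $N$ and $\upsilon_0$, the variables $U_1,\dots,U_{m-1}$ are i.i.d. uniform. Hence
$$p_n=\mathbb E g(U_0). \tag{2}$$
Moreover, $|U_0-H(Z_0)|\le D$ and $\mathbb E[U_0\mid N]=\frac12+\frac12\mathbb E[\operatorname{sgn}(Z_0-Z_1)\mid N]$. Taylor's formula at $H(Z_0)$ gives $|p_n-\mathbb E\Psi|\le C\mathbb ED^2$.

Since $D$ depends only on the $|N_t|$, the same argument for the symmetrized noise gives $|p-\bar{\mathbb E}\Psi|\le C\mathbb ED^2$. $\Box$

**Lemma 2.** *Let $f$ be a bounded even function on $\mathbb R^n$. Let $f_{st}(y,y')$ be its expectation under the $\lambda$-noise, with the terms $s\ne t$ fixed at $y,y'$. Put $\varrho=(1+|y|)^4(1+|y'|)^4$. Suppose that, for all $\lambda$, the derivatives of $f_{st}$ of order at most three in each variable are continuous and $O(\varrho)$, and that $|\partial_y^3\partial_{y'}^3f_{st}|\le M_{st}\varrho$. Then*
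$$|\mathbb Ef-\bar{\mathbb E}f|\le C\sum_{s\ne t}M_{st}.$$

*Proof.* The polynomial $e(\lambda)=\int f\,d\prod_t(\bar P_t+\lambda\Delta_t)$ is even. Hence $|e(1)-e(0)|\le\sup_{[0,1]}|e''|$, and
$$e''(\lambda)=\sum_{s\ne t}\iint f_{st}\,d\Delta_s\,d\Delta_t .$$
Each $\Delta_t$ annihilates $1$, $y$ and $y^2$. By Taylor's formula in each variable, the double integral is therefore at most $M_{st}\iint|y|^3|y'|^3\varrho\,d\bar P_s\,d\bar P_t\le CM_{st}$ in absolute value. $\Box$

Let $N_t'$ be an independent copy of $N_t$, and let $\tilde N_t=N_t-N_t'$. By A3 there is $C_0=C_0(K)\ge1$ with $\mathbb E[\tilde N_t^2;|\tilde N_t|\le C_0]\ge1$ for all $t$. Define
$$\psi_t(z)=\tfrac12\mathbb E\big[1-\cos(z\tilde N_t);\,|\tilde N_t|\le C_0\big].$$
The inequalities $r\le e^{-(1-r^2)/2}$ for $r\ge0$, and $1-\cos z\ge z^2/3$ for $|z|\le1$, give
$$|\mathbb Ee^{\mathrm izN_t}|\le e^{-\psi_t(z)},\qquad \psi_t(z)\le Cz^2,\qquad \psi_t(z)\ge z^2/6\ \text{ for }|z|\le1/C_0 . \tag{3}$$
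For an index set $\mathcal I$, put $\psi_{\mathcal I}(\xi)=\sum_{t\in\mathcal I}\psi_t(x_t^{\mathrm T}\xi)$. The function $\sqrt{\psi_{\mathcal I}}$ is even. It is also subadditive, by Minkowski's inequality and the subadditivity of $|\sin|$.

Let $d_0$ be the absolute constant fixed in Appendix C. Choose a symmetric random variable $\eta_1$ whose characteristic function $\kappa$ is smooth and vanishes for $|u|\ge(C_0\sqrt{2d_0})^{-1}$. All its moments are finite. Below, $\eta$ denotes a vector of independent copies of $\eta_1$, independent of everything else.

**Lemma 3.** *For real random variables $Q$ and $\Xi$ with $|\Xi|\le1$, and any $T>0$,*
$$\Big|\mathbb E[\Xi\operatorname{sgn}Q]-\frac2\pi\int_0^T\kappa(u/T)\,\mathbb E[\Xi\sin uQ]\,\frac{du}u\Big|\le\frac CT\int_0^T|\mathbb Ee^{\mathrm iuQ}|\,du .$$

*Proof.* The subtracted term equals $\mathbb E[\Xi\operatorname{sgn}(Q+\eta_1/T)]$. So the left side is at most $2\mathbb P(|Q|\le|\eta_1|/T)$. Esseen's concentration inequality gives
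$$\mathbb P(|Q|\le r/T)\le \frac{C(1+r)}T\int_0^T|\mathbb Ee^{\mathrm iuQ}|\,du .$$
Take $r=|\eta_1|$ and average. $\Box$

For $0<\rho\le1$, let $W_t^\rho$ be independent symmetric compound Poisson variables with characteristic functions $e^{-\rho\psi_t}$. Write
$$W^\rho_{\mathcal I}=\sum_{t\in\mathcal I}W_t^\rho x_t,\qquad V_{\mathcal I}=\sum_{t\in\mathcal I}N_tx_t .$$
For disjoint $\mathcal I,\mathcal J$ define
$$\Gamma_\rho(u)=\mathbb E\exp\big(\mathrm iu\,(W^\rho_{\mathcal I})^{\mathrm T}W^\rho_{\mathcal J}\big)=\mathbb E\exp\big(-\rho\psi_{\mathcal J}(uW_{\mathcal I}^\rho)\big)\in(0,1].$$

**Lemma 4.** *The function $\Gamma_\rho(u)$ is nonincreasing in $\rho$. Moreover:*

*(a) $|\mathbb E\exp(\mathrm iuV_{\mathcal I}^{\mathrm T}V_{\mathcal J}+\mathrm i\zeta^{\mathrm T}V_{\mathcal I}+\mathrm i\zeta'^{\mathrm T}V_{\mathcal J})|\le\Gamma_1(u)$ for all $\zeta,\zeta'$.*

*(b) If $|f_1|,|f_2|\le1$, where $f_1$ depends only on the noise in $\mathcal I$ and $f_2$ only on the noise in $\mathcal J$, then $|\mathbb E[f_1f_2\exp(\mathrm iuV_{\mathcal I}^{\mathrm T}V_{\mathcal J})]|\le\Gamma_1(u)^{1/2}$.*

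*(c) $\Gamma_1(u)\Gamma_1(u')\le\Gamma_{1/2}(u-u')$.*

*Proof.* In (a), integrate out $V_{\mathcal I}$ and use (3). The left side is at most
$$\mathbb Ee^{-\psi_{\mathcal I}(uV_{\mathcal J}+\zeta)}=\mathbb Ee^{\mathrm i(uV_{\mathcal J}+\zeta)^{\mathrm T}W^1_{\mathcal I}}\le\mathbb Ee^{-\psi_{\mathcal J}(uW^1_{\mathcal I})}=\Gamma_1(u).$$
The same two replacements prove monotonicity, even when the parameters for $\mathcal I$ and $\mathcal J$ are decreased separately.

In (b), Cauchy–Schwarz in the noise of $\mathcal I$ bounds the squared left side by $\mathbb E\exp(-\psi_{\mathcal I}(u(V_{\mathcal J}-V_{\mathcal J}')))$, where $V'_{\mathcal J}$ is an independent copy. This is at most $\Gamma_1(u)$, as in (a).

For (c), write $W=W^1_{\mathcal I}$ and $\psi=\psi_{\mathcal I}$. Since $1-\cos a\cos b\le(1-\cos a)+(1-\cos b)$, we have $\psi(\xi+\xi')+\psi(\xi-\xi')\le2\psi(\xi)+2\psi(\xi')$. Therefore
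$$\mathbb E[\cos(\xi^{\mathrm T}W)\cos(\xi'^{\mathrm T}W)]=\tfrac12\big(e^{-\psi(\xi+\xi')}+e^{-\psi(\xi-\xi')}\big)\ge e^{-\psi(\xi)}e^{-\psi(\xi')}.$$
Take for $\xi$ and $\xi'$ independent copies of $W^1_{\mathcal J}$, multiplied by $u$ and $u'$, and average. This gives
$$\Gamma_1(u)\Gamma_1(u')\le\mathbb Ee^{-\psi_{\mathcal J}(uW)-\psi_{\mathcal J}(u'W)}\le\mathbb Ee^{-\psi_{\mathcal J}((u-u')W)/2}\le\Gamma_{1/2}(u-u').\qquad\Box$$

**Lemma 5.** *Let $\Pi$ be a polynomial of degree at most $r\le8$ in the noise, and let $\mathcal K_0,\dots,\mathcal K_r$ be disjoint index sets. Then $\Pi=\sum_j\Pi_j$, where $\Pi_j$ does not depend on the noise in $\mathcal K_j$ and $\mathbb E|\Pi_j|\le2^j\mathbb E|\Pi|$.*

*Proof.* Let $E_j$ integrate out the noise in $\mathcal K_j$. Each monomial misses some $\mathcal K_j$, so $\prod_j(1-E_j)\Pi=0$. Take $\Pi_j=E_j\prod_{i<j}(1-E_i)\Pi$. $\Box$

## Appendix B. Proof of Theorem 1(ii): Orders $d<d_0$

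Here constants may depend on $d$, since $d_0$ is absolute. We may assume that $h$ is smaller than a suitable constant, as the claim is trivial otherwise. Put $\varepsilon=\sqrt h$ and $r_0=1/(C_0\varepsilon)$.

**Lemma 6.** *Let $2\le d<d_0$. Suppose that $\sum_{t\in\mathcal I}x_tx_t^{\mathrm T}\succeq I_d/10$, and likewise for $\mathcal J$. Then*
$$\Gamma_1(u)\le Cu^{-d}\quad(1\le u\le1/\varepsilon),\qquad \int_{1/\varepsilon}^{1/h}\Gamma_1(u)\frac{du}u\le Ch\ell^2 .$$

*Proof.* Let $\psi$ denote $\psi_{\mathcal I}$ or $\psi_{\mathcal J}$. By (3), $\psi(\xi)\le C\|\xi\|^2$ everywhere, and
$$\|\xi\|\le r_0\quad\Longrightarrow\quad\|\xi\|\le8\sqrt{\psi(\xi)} . \tag{4}$$

*Step 1: a Fourier majorant.* Let $U\ge1$ and $U\le u\le4U$. Define
$$f_{\mathcal I}(\xi)=\exp\Big(-\frac{\psi_{\mathcal I}(\xi)}2-\frac{\|\xi\|^2}{4U^2}\Big),\qquad T_u(f_1,f_2)=(2\pi u)^{-d}\iint f_1(\xi)f_2(\zeta)e^{-\mathrm i\xi^{\mathrm T}\zeta/u}\,d\xi\,d\zeta ,$$
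and define $f_{\mathcal J}$ similarly. Let $G$ be an independent standard Gaussian vector. Subadditivity gives $\psi(\xi+y)\le2\psi(\xi)+C\|y\|^2$, and the same holds for the function $\psi(\xi)+\|\xi\|^2/(2U^2)$. Using these two facts in turn,
$$\begin{aligned}\Gamma_1(u)&\le C\,\mathbb E\exp\big(-\tfrac12\psi_{\mathcal J}(uW^1_{\mathcal I}+uG/U)\big)\\&=C\,\mathbb Ef_{\mathcal I}(uW^{1/2}_{\mathcal J})^2\\&\le C\,\mathbb Ef_{\mathcal I}\big(uW^{1/2}_{\mathcal J}+uG/(\sqrt2U)\big)=C\,T_u(f_{\mathcal I},f_{\mathcal J}).\end{aligned}$$
The last equality holds because $W^{1/2}_{\mathcal J}+G/(\sqrt2U)$ has characteristic function $f_{\mathcal J}$. In particular, $T_u(f_{\mathcal I},f_{\mathcal J})\ge0$. The triangle inequality and Plancherel's theorem give
$$|T_u(f_1,f_2)|\le u^{-d}\|f_1\|_{L^1}\|f_2\|_{L^1},\qquad |T_u(f_1,f_2)|\le u^{-d/2}\|f_1\|_{L^2}\|f_2\|_{L^2}. \tag{5}$$

Apply (4) to differences. Within any cube of diameter $r_0$, the set $\{\psi\le L^2\}$ then has diameter at most $16L$. So $e^{-\psi/2}$ has integral at most $C$ over each such cube. Summing over cubes gives $\|f\|_{L^1}\le C(1+U\varepsilon)^d$ for $f=f_{\mathcal I},f_{\mathcal J}$. Taking $U=u$ proves the first claim.

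*Step 2: averaging over dilations.* Let $1/(2\varepsilon)\le U\le1/h$, and put $f^\circ=f\,\mathbf 1\{\|\xi\|>r_0\}$. By (4), $\|f-f^\circ\|_{L^1}\le C$. Hence, by (5),
$$T_u(f_{\mathcal I},f_{\mathcal J})=T_u(f^\circ_{\mathcal I},f^\circ_{\mathcal J})+O(\varepsilon^d).$$
A change of variables gives $T_{U\lambda\lambda'}(f_1,f_2)=T_U(f_1(\lambda\,\cdot),f_2(\lambda'\,\cdot))$. Average over independent uniform $\lambda,\lambda'\in[1,2]$, whose product has density bounded below on $[3/2,3]$. With $\mathcal Mf(\xi)=\int_1^2f(\lambda\xi)\,d\lambda$, we obtain
$$\int_{3U/2}^{3U}\Gamma_1(u)\frac{du}u\le C\varepsilon^d+CU^{-d/2}\|\mathcal Mf^\circ_{\mathcal I}\|_{L^2}\|\mathcal Mf^\circ_{\mathcal J}\|_{L^2}. \tag{6}$$
We shall prove that
$$\|\mathcal Mf^\circ\|_{L^2}^2\le2\int_1^2\!\!\int f^\circ(\xi)f^\circ(\lambda\xi)\,d\xi\,d\lambda\le CU^{d-1}\varepsilon^d\ell . \tag{7}$$
Then (6) is at most $CU^{d/2-1}\varepsilon^d\ell$. Summing over $U=2^j/(3\varepsilon)\le1/h$, $j\ge1$, gives the second claim. The sum is geometric for $d\ge3$, and has $O(\ell)$ equal terms for $d=2$.

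The first inequality in (7) is a change of variables. For the second, define for integers $L\ge1$
$$E_\lambda=\{\xi:\ \psi(\xi)\le L^2,\ \psi(\lambda\xi)\le L^2,\ r_0<\|\xi\|\le LU\}.$$
If $L$ is the least integer with $\xi\in E_\lambda$, then $f(\xi)f(\lambda\xi)\le e^{-(L-1)^2/4}$. It therefore suffices to show
$$\int_1^2\operatorname{vol}(E_\lambda)\,d\lambda\le CL^{C}U^{d-1}\varepsilon^d\ell . \tag{8}$$

*Step 3: rational approximation.* Put $s=r_0/(300L)$. If $s<1$, then $1/\varepsilon\le CL$, and (8) follows from $\operatorname{vol}(E_\lambda)\le C(LU)^d$. Otherwise, Dirichlet's theorem gives coprime integers $a,b$ with
$$\lambda=a/b+\vartheta,\qquad1\le b\le s,\qquad0\le a\le3b,\qquad|\vartheta|\le1/(bs).$$
Suppose that $\psi(\xi)\le4L^2$, $\psi(\lambda\xi)\le4L^2$ and $\|\xi\|\le sr_0$. We claim that
$$\|\xi\|\le64L/|\vartheta|,\qquad\text{and either }\ \|\xi\|\le16L\ \text{ or }\ \|\xi\|>br_0/8 . \tag{9}$$
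By subadditivity and (4), for all integers $j,j'$,
$$\|(j\lambda-j')\xi\|\le r_0\quad\Longrightarrow\quad\|(j\lambda-j')\xi\|\le16L(|j|+|j'|). \tag{10}$$
The choice $(j,j')=(b,a)$ proves the first part of (9). If $\|\xi\|\le r_0$, then (4) gives $\|\xi\|\le16L$.

It remains to exclude $r_0<\|\xi\|\le br_0/8$. In that case $\tau=r_0/(2\|\xi\|)$ lies in $[4/b,1/2)$. By coprimality there are integers $0\le j<b$ and $j'$ with $|ja/b-j'-\tau|\le1/b$. Then $|j\lambda-j'-\tau|\le2/b\le\tau/2$, and $|j'|\le3b$. So $\|(j\lambda-j')\xi\|$ lies in $[r_0/4,3r_0/4]$. But (10) bounds it by $64Ls<r_0/4$, a contradiction. This proves (9).

*Step 4: counting.* Statement (9) applies to elements of $E_\lambda$ and to their differences, whenever these have norm at most $sr_0$. Put $r=\min(LU,64L/|\vartheta|)$.

Suppose first that $2LU\le sr_0$. Then $E_\lambda$ lies in the ball of radius $r$. Since $16L<r_0$, it is empty unless $r>br_0/8$. It is covered by balls of radius $16L$ whose centers lie in $E_\lambda$ and are more than $br_0/8$ apart. Hence $\operatorname{vol}(E_\lambda)\le CL^d(r\varepsilon/b)^d$.

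Suppose next that $2LU>sr_0$. Since $U\le1/h$, the set $E_\lambda$ is covered by $CL^{2d}$ balls of diameter $sr_0$. Its part in each ball has diameter at most $2r$. The same packing argument gives
$$\operatorname{vol}(E_\lambda)\le CL^{3d}\big(1+(r\varepsilon/b)^d\big).$$
In this case $U\varepsilon^2\ge c/L^2$, so $1\le CL^{2d}U^{d-1}\varepsilon^d$, and the term $1$ is acceptable in (8).

Finally, summing over the possible fractions $a/b$,
$$\sum_{b\le s}4b\int_{\mathbb R}(r\varepsilon/b)^d\,d\vartheta\le CL^dU^{d-1}\varepsilon^d\sum_{b\le s}b^{1-d}\le CL^dU^{d-1}\varepsilon^d\ell .$$
This proves (8). $\Box$

### Proof of Theorem 1(ii) for $d<d_0$

*Step 1: the choice of $H$.* Let $Z_i=\|V_i\|$, $\widehat\Sigma=\sum_tN_t^2x_tx_t^{\mathrm T}$ and $\Sigma=\mathbb E\widehat\Sigma$. Then $I_d\preceq\Sigma\preceq CI_d$. Let $H$ be the distribution function of the norm of a $\mathcal N(0,\Sigma)$ vector. On $[0,\infty)$ it has the form $r^dH_0(r^2)$ with $H_0$ smooth, and all its derivatives are bounded with Gaussian decay.

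We use Bentkus's theorem [20]. If independent centered vectors $\xi_t$ have a sum with invertible covariance $\Sigma'$, then the probability that the sum lies in any convex set differs from the Gaussian one by at most $Cd^{1/4}\sum_t\mathbb E\|\Sigma'^{-1/2}\xi_t\|^3$. Apply this conditionally on $N$, and compare the two Gaussian laws by Pinsker's inequality. With $\|\cdot\|_F$ the Frobenius norm, this gives
$$D\le C\sum_t|N_t|^3h_t^{3/2}+C\|\widehat\Sigma-\Sigma\|_F$$
when $\|\widehat\Sigma-\Sigma\|_F\le1/2$. The bound is trivial otherwise. Hence $\mathbb ED^2\le Ch$. Since $H$ is Lipschitz, we also get
$$\mathbb P(|Z_0-Z_1|\le r)\le Cr+2\,\mathbb ED\le C(r+\varepsilon). \tag{11}$$

*Step 2: comparison after smoothing.* Call the signs *good* if the sums of $x_tx_t^{\mathrm T}$ over $I$ and over $J$ are both $\succeq I_d/3$. By Chebyshev's inequality this fails with probability at most $Ch$. As $\Psi$ is bounded, we may condition on good signs from now on.

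Put $X=(A,B)\in\mathbb R^{2d}$. Then $\Psi=\Psi(X)$ is an even function. Let $\nu$ be the density of $X+\varepsilon\eta$, with up to two summands of $X$ omitted. By (3) and the support of $\kappa$, its Fourier transform is bounded by $e^{-c\|\xi\|^2}$. So each derivative of $\nu$ is bounded by a constant.

On each unit lattice cube $\mathcal C$, the Gagliardo–Nirenberg interpolation inequality now gives, for any fixed $\gamma<1$,
$$\sup_{\mathcal C}\|\nabla^6\nu\|\le C_\gamma\Big(\int_{\mathcal C}\nu\Big)^\gamma .$$
We have $\int\|x\|^2\nu\le C$. For $\gamma$ close to one, Hölder's inequality therefore bounds the sum of the right sides over all cubes by a constant. Thus $\int\|\nabla^6\nu\|\le C$.

Lemma 2 applies with $M_{st}=C(h_sh_t)^{3/2}$, and yields
$$|\mathbb E\Psi(X+\varepsilon\eta)-\bar{\mathbb E}\Psi(X+\varepsilon\eta)|\le Ch .$$
It remains to prove, on average over good signs, that
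$$|\mathbb E\Psi(X+\varepsilon\eta)-\mathbb E\Psi(X)|\le Ch\ell^2. \tag{12}$$
The proof will apply equally to the symmetrized noise. In view of (1), write $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=\chi(Z_0)+\big(w(Z_0)-w(\|X\|)\big)\operatorname{sgn}(Z_0-Z_1),\qquad\Psi_2=w(\|X\|)\operatorname{sgn}(A^{\mathrm T}B).$$

*Step 3: the continuous part.* Consider the second difference
$$\Psi_1(X+y)+\Psi_1(X-y)-2\Psi_1(X).$$
Since $\|X\|^2=(Z_0^2+Z_1^2)/2$, we have $|w(Z_0)-w(\|X\|)|\le C|Z_0-Z_1|$. So the second difference is $O(\|y\|)$ when $|Z_0-Z_1|\le3\|y\|$.

Otherwise the sign is the same at all three points. The second difference is then bounded by $C\|y\|^2$ plus $C$ times the second differences of the norms $\|V_0\|$ and $\|X\|$.

In $\mathbb R^k$, the second difference of the norm at $v$ with increment $y'$ is at most $\min(2\|y'\|,\|y'\|^2/\|v\|)$. For $k=1$ it vanishes unless $|v|\le|y'|$. For $V=V_0$ and $V=X$, the density of $V+\varepsilon\eta$ is bounded, so $\mathbb P(\|V\|\le r)\le C(r+\varepsilon)^k$ in the corresponding dimension $k$.

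Together with (11), these facts bound the expected absolute second difference by $C(\|y\|^2+\varepsilon\|y\|)$. Take $y=\varepsilon\eta$ and use the symmetry of $\eta$. This proves (12) for $\Psi_1$.

*Step 4: the jump for $d=1$.* Put $\Omega(a,b)=w(\sqrt{a^2+b^2})$. Its mixed derivative is integrable, and
$$\Omega(A,B)=w(\infty)+\int_0^\infty\!\!\int_0^\infty\mathbf 1\{|A|<a\}\mathbf 1\{|B|<b\}\,\partial_a\partial_b\Omega\,da\,db .$$
The Berry–Esseen theorem gives $|\mathbb E[\operatorname{sgn}A;\,|A|<a]|\le C\varepsilon$ for all $a\le\infty$, and likewise for $B$. By independence, $|\mathbb E\Psi_2(X)|\le Ch$.

Adding independent symmetric variables to $A$ and $B$ keeps them within Kolmogorov distance $C\varepsilon$ of symmetric laws. So also $|\mathbb E\Psi_2(X+\varepsilon\eta)|\le Ch$.

*Step 5: the jump for $d\ge2$.* By the form of $H$, the function $w(\|x\|)-w(\infty)$ on $\mathbb R^{2d}$ is a Schwartz function plus $\|x\|^3$ times a smooth compactly supported function. Its Fourier transform is therefore $O((1+\|\zeta\|)^{-2d-3})$. Thus there is a finite measure $\omega$ with
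$$w(\|x\|)=\int e^{\mathrm i\zeta^{\mathrm T}x}\,\omega(d\zeta),\qquad\int(1+\|\zeta\|)^2\,|\omega|(d\zeta)\le C. \tag{13}$$

Split each of $I$ and $J$ into three sets on which $\sum x_tx_t^{\mathrm T}\succeq I_d/10$. For small $h$, a random split achieves this with positive probability, by Chebyshev's inequality. Pair the sets, and let $\Lambda$ be the sum of the three functions $\Gamma_1$.

Let $\Pi$ be a polynomial of degree at most two. Decompose it by Lemma 5. For each $\Pi_j$, condition on the noise outside the $j$th pair and apply Lemma 4(a). For all $\zeta$ this gives
$$\big|\mathbb E[\Pi\,e^{\mathrm iuA^{\mathrm T}B+\mathrm i\zeta^{\mathrm T}X}]\big|\le C\Lambda(u)\,\mathbb E|\Pi| . \tag{14}$$
Translating $X$ only adds an affine term to the exponent, so (14) also covers $X+y$.

Apply Lemma 3 with $T=1/h$ to $\Psi_2(X)$ and to $\Psi_2(X+\varepsilon\eta)$. By (13), (14) and Lemma 6, the error terms and the integrals over $[1/\varepsilon,1/h]$ are $O(h\ell^2)$.

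For $0<u\le1/\varepsilon$ and $x=(a,b)$, put $f_u(x)=w(\|x\|)\sin(ua^{\mathrm T}b)$. Then
$$\|\mathbb E\nabla^2f_u(X+y)\|\le C(1+\|y\|)^2\min(u,u^{2-d}).$$
For $u\ge1$ this follows from (13), (14) and Lemma 6. For $u\le1$ it follows by direct differentiation. Since $\eta$ is centered, Taylor's formula gives
$$|\mathbb Ef_u(X+\varepsilon\eta)-\mathbb Ef_u(X)|\le Ch\min(u,u^{2-d}).$$
The integral of this bound against $du/u$ over $(0,1/\varepsilon]$ is $O(h\ell)$. This proves (12), and Lemma 1 completes the proof. $\Box$

## Appendix C. Proof of Theorem 1(ii): Orders $d\ge d_0$

Here constants do not depend on $d$. Put $\delta=h/\sqrt d$. Let $a_{st}=x_s^{\mathrm T}x_t/\sqrt d$ for $s\ne t$, and $a_{tt}=0$. Then $\tau_t\triangleq\sum_sa_{st}^2=h_t(1-h_t)/d$, so
$$|a_{st}|\le\delta,\qquad\tau_t\le\delta,\qquad\tfrac12\le\sum_t\tau_t\le1 .$$
We take $d_0\ge80000$ large enough that $\delta\le1/\sqrt{d_0}$ meets the absolute smallness requirements in the next proof. Define
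$$Z_i=\frac{\|V_i\|^2-\sum_th_tN_t^2}{\sqrt d}=\sum_{s,t}a_{st}\alpha_{i,s}\alpha_{i,t}N_sN_t,\qquad Q=\frac{Z_0-Z_1}4=\frac{A^{\mathrm T}B}{\sqrt d}.$$
For a random variable $\Xi$, let $\|\Xi\|_*$ be the maximum over the signs of its conditional absolute mean.

**Lemma 7.** *Consider a noise satisfying A1 and A3, with up to two terms replaced by constants. There is an even function $0\le\Lambda\le C$ such that*
$$\Lambda(u)\le C(1+|u|)^{-20}\quad(|u|\le4/\sqrt\delta),\qquad\int_{1/(2\sqrt\delta)}^{1/\delta}\Lambda(u)\frac{du}u\le C\delta, \tag{15}$$
*and, for all real $u,v$,*
$$|\mathbb E[\Pi\,e^{\mathrm iuQ+\mathrm ivZ_0}]|\le\Lambda(u+2v)\,\|\Pi\|_* .$$
*Here $\Pi$ is any polynomial of degree at most eight in the noise, with coefficients that may depend on the signs.*

*Proof. Step 1: splitting.* The sum $\sum_{s\in I,t\in J}a_{st}^2$ has mean at least $1/8$. Changing the $t$th sign changes it by at most $\tau_t$, and $\sum_t\tau_t^2\le\delta$. By McDiarmid's inequality, the sum is at least $1/10$ outside an event of probability $e^{-c/\delta}$.

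Fix such signs, and split $I$ and $J$ at random into nine parts each. For small $\delta$, the same inequality shows that there are nine disjoint pairs $(\mathcal I,\mathcal J)$, each with $\sum_{s\in\mathcal I,t\in\mathcal J}a_{st}^2\ge1/900$. After deleting the two fixed indices, each sum is still at least $10^{-3}$.

For each pair put $f(u)=\Gamma_1(u/\sqrt d)^{1/2}$. The variable $Z_0-2Q$ is a function of the noise in $I$ plus a function of the noise in $J$. By Lemmas 5 and 4(b), the expectation in the statement, given the signs, is therefore at most $C\|\Pi\|_*\sum f(u+2v)$ in modulus. The sum runs over the nine pairs.

Let $\Lambda$ be $C\sum f$ averaged over these signs, plus $e^{-c/\delta}$. It suffices to prove (15) for each $f$.

*Step 2: decay.* Put $L=L(u)=\min(|u|,1/(\delta|u|))$. We claim that
$$\Gamma_{1/2}(u/\sqrt d)\le CL^{-40}. \tag{16}$$
We may assume $L\ge1$. Let $\rho=\sqrt L/(2|u|)\le1/2$ and $M=(a_{st})_{s\in\mathcal I,t\in\mathcal J}$. By (3), every vector $z$ satisfies
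$$\exp\Big(-\rho\sum_s\psi_s(z_s)\Big)\le e^{-\rho\|z\|^2/6}+C\rho\sum_sz_s^{166}. \tag{17}$$
Take $z_s=u\sum_{t\in\mathcal J}a_{st}W_t^\rho$ for $s\in\mathcal I$. The left side of (17) then has mean $\Gamma_\rho(u/\sqrt d)\ge\Gamma_{1/2}(u/\sqrt d)$.

The odd cumulants of $z_s$ vanish. Its cumulant of order $2j\le166$ is at most $C\rho u^2\tau_s(u\delta)^{2j-2}$. Hence
$$\mathbb Ez_s^{166}\le C\rho u^2\tau_s(\rho u^2\delta+u^2\delta^2)^{82}\le C\rho u^2\tau_sL^{-41},$$
and the last term of (17) has mean at most $CL^{-40}$.

Next, let $G$ be a standard Gaussian vector and put $z'=u\sqrt{\rho/3}\,M^{\mathrm T}G$. Then
$$\mathbb Ee^{-\rho\|z\|^2/6}=\mathbb Ee^{\mathrm i\sqrt{\rho/3}\,G^{\mathrm T}z}=\mathbb E\exp\Big(-\rho\sum_{t\in\mathcal J}\psi_t(z'_t)\Big).$$
The coordinates $z_t'$ are Gaussian with variance at most $\rho u^2\tau_t$, so they obey the same moment bound. A second use of (17) gives
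$$\Gamma_{1/2}(u/\sqrt d)\le\prod_j(1+L\lambda_j/36)^{-1/2}+CL^{-40},$$
where the $\lambda_j$ are the eigenvalues of $MM^{\mathrm T}$.

Since $\sqrt d\,M$ is a submatrix of an orthogonal projection, $\lambda_j\le1/d$. Also $\sum_j\lambda_j\ge10^{-3}$. By concavity of the logarithm, the product is at most $(1+L/(36d))^{-d/2000}$. This expression decreases in $d$, so it is at most $CL^{-40}$ for $d\ge80000$. This proves (16), and with it the first bound in (15).

*Step 3: gaps.* By Lemma 4(c) and (16), there is $C_1\ge1$ with
$$f(u)f(u')\le C_1L(u-u')^{-20}.$$
For $0<\beta\le1$, put $b=(C_1/\beta^2)^{1/20}$ and
$$E_\beta=\{u\in[1/\sqrt\delta,1/\delta]:f(u)\ge\beta\}.$$
Two points of $E_\beta$ are at distance at most $b$ or at least $1/(\delta b)$. Since $f(0)=1$, every point of $E_\beta$ is at least $1/(\delta b)$.

Cover $E_\beta$ by the intervals $[j/(\delta b),(j+1)/(\delta b))$, $1\le j\le b$. Each meets $E_\beta$ in a set of diameter at most $b$, on which $1/u\le\delta b$. Therefore
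$$\int_{1/\sqrt\delta}^{1/\delta}f(u)\frac{du}u=\int_0^1\!\int_{E_\beta}\frac{du}u\,d\beta\le\delta\int_0^1b^3\,d\beta\le C\delta .$$
The remaining range in (15) is covered by the first bound. $\Box$

### Proof of Theorem 1(ii) for $d\ge d_0$

*Step 1: the choice of $H$.* Put $\Phi_N(u)=\mathbb E[e^{\mathrm iuZ_1}\mid N]$ and $\Phi(u)=\mathbb E\Phi_N(u)=\bar{\mathbb E}e^{\mathrm iuZ_0}$. Let $H$ be the distribution function of $Z_1+\sqrt\delta\,\eta_1$. Its characteristic function $\Phi(u)\kappa(\sqrt\delta u)$ is bounded by $C(1+|u|)^{-20}$, by Lemma 7. So $H'$ and its first 18 derivatives are bounded by $C$ in both $L^2$ and $L^\infty$.

The function $\Phi_N$ is even in each $N_t$. Apply the Efron–Stein inequality, comparing $\Phi_N$ with its value at $N_t=0$. Taylor's formula then gives
$$\mathbb E|\Phi_N(u)-\Phi(u)|^2\le C\sum_t\sup_y\mathbb E_{N_t=y}|\partial_t^2\Phi_N(u)|^2,$$
where $\partial_t=\partial/\partial N_t$ and the subscript means that $N_t$ is fixed at $y$. With $\xi_i=\sum_sa_{ts}\alpha_{i,s}N_s$ and two independent sign sequences $i=1,2$, the last expectation equals
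$$16u^4\,\mathbb E_{N_t=y}\big[\xi_1^2\xi_2^2e^{\mathrm iu(Z_1-Z_2)}\big].$$
Condition on $\alpha_{1,t}$, and apply Lemma 7 to the noise $\alpha_{1,s}N_s$ with signs $\alpha_{1,s}\alpha_{2,s}$. Since $\|\xi_1^2\xi_2^2\|_*\le C\tau_t^2$, we obtain
$$\mathbb E|\Phi_N(u)-\Phi(u)|^2\le C\delta u^4(1+|u|)^{-20},\qquad|u|\le1/\sqrt\delta .$$
Esseen's smoothing inequality gives
$$D\le C\int_{|u|\le1/\sqrt\delta}\big|\Phi_N(u)-\Phi(u)\kappa(\sqrt\delta u)\big|\frac{du}{|u|}+C\sqrt\delta .$$
Using $|1-\kappa(v)|\le Cv^2$ and Minkowski's inequality, we conclude that $\mathbb ED^2\le C\delta$.

*Step 2: inserting the weight.* For $0\le j\le6$, the function $w^{(j+1)}$ and its first nine derivatives are bounded in $L^2$. So its Fourier transform is integrable against $(1+|v|)^8$. From the identity
$$w^{(j)}(z)=w^{(j)}(0)+z\int_0^1w^{(j+1)}(rz)\,dr$$
we get measures $\omega_j$ with
$$w^{(j)}(z)=w^{(j)}(0)+z\int e^{\mathrm ivz}\,\omega_j(dv),\qquad\int(1+|v|)^8\,|\omega_j|(dv)\le C .$$
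Define
$$\Lambda^*(u)=C\Lambda(u)+\sum_j\int\Lambda(u+2v)\,|\omega_j|(dv).$$
For $\Pi$ of degree at most six, Lemma 7 gives
$$|\mathbb E[w^{(j)}(Z_0)\,\Pi\,e^{\mathrm iuQ}]|\le\Lambda^*(u)\,\|(1+|Z_0|)\Pi\|_* . \tag{18}$$
Splitting the integrals at $|v|=u/4$ and using (15), we find
$$\Lambda^*(u)\le Cu^{-8}\quad(1\le u\le1/\sqrt\delta),\qquad\int_{1/\sqrt\delta}^{1/(2\delta)}\Lambda^*(u)\frac{du}u\le C\delta . \tag{19}$$

*Step 3: high frequencies.* Apply Lemma 3 with $T=1/(2\delta)$ to $w(Z_0)\operatorname{sgn}Q$, under both $\mathbb E$ and $\bar{\mathbb E}$. By (15), (18) and (19), the error terms and the integrals over $u\ge1/\sqrt\delta$ are $O(\delta)$.

*Step 4: low frequencies.* Let $0<u\le1/\sqrt\delta$. We apply Lemma 2 to $w(Z_0)\sin uQ$, averaged over the signs.

Both $Z_0$ and $Q$ are affine in each noise term. So $\partial_s^3\partial_t^3$ produces a bounded number of terms, each a derivative of $w(z)\sin(uz')$ of order at most six, evaluated at $(Z_0,Q)$, times a polynomial $\Pi$. For some $0\le j\le3$, this polynomial is a product of the following derivatives of $Z_0$ or $Q$:

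- $j$ mixed derivatives, each at most $2|a_{st}|$ in absolute value;
- $3-j$ first derivatives in $N_s$;
- $3-j$ first derivatives in $N_t$.

Fix $N_s=y$ and $N_t=y'$. Given the signs, Burkholder's inequality bounds the $L^8$ norms of the first derivatives by $C\sqrt{\tau_s}(1+|y'|)$ and $C\sqrt{\tau_t}(1+|y|)$. It also bounds the $L^4$ norms of $Z_0$ and $Q$ by $C(1+|y|)(1+|y'|)$. Hölder's inequality then gives
$$\|(1+|Z_0|+|Q|)\Pi\|_*\le C\big(|a_{st}|^3+(\tau_s\tau_t)^{3/2}\big)(1+|y|)^4(1+|y'|)^4 .$$
Moreover, $\sum_{s,t}\big(|a_{st}|^3+(\tau_s\tau_t)^{3/2}\big)\le2\delta$.

For $u\ge1$, differentiation costs at most a factor $u^6$, and (18)–(19), applied to the $\lambda$-noise, gain a factor $u^{-8}$. For $u\le1$, the derivatives of $w(z)\sin(uz')$ are at most $Cu(1+|z'|)$. Lemma 2 thus yields
$$\big|\mathbb E[w(Z_0)\sin uQ]-\bar{\mathbb E}[w(Z_0)\sin uQ]\big|\le C\delta\min(u,u^{-2}),$$
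whose integral against $du/u$ is $O(\delta)$.

Since $\chi$ has six bounded derivatives, the same computation gives $|\mathbb E\chi(Z_0)-\bar{\mathbb E}\chi(Z_0)|\le C\delta$. Hence $|\mathbb E\Psi-\bar{\mathbb E}\Psi|\le C\delta$, and Lemma 1 completes the proof. $\Box$

## Appendix D. Proof of Theorem 2: Sharpness

Write $\mathrm{He}_3(z)=z^3-3z$. The centered exponential law has variance one and third moment two.

*(a)* By (1), $p_n-p=-\frac12\mathbb E\operatorname{sgn}(A^{\mathrm T}B)$. Outside an event of probability $o(1/k)$, each group of $k$ equal regressors receives $k/2+O(k^{2/3})$ positive signs. Condition on such signs.

The standardized sum of $k'$ exponential variables has density
$$\phi(z)\Big(1+\frac{\mathrm{He}_3(z)}{3\sqrt{k'}}\Big)+o(k'^{-1/2})\quad\text{in }L^1,$$
by the Edgeworth expansion for densities [21]. So the densities of $A/\sqrt{k/2}$ and $B/\sqrt{k/2}$ both have odd part
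$$\frac1{3\sqrt{k/2}}\sum_j\mathrm{He}_3(z_j)\prod_l\phi(z_l)+o(k^{-1/2})\quad\text{in }L^1 .$$
Only the odd parts contribute, because $\operatorname{sgn}(a^{\mathrm T}b)$ is odd in each argument. Terms involving two different coordinates vanish, as is seen by reflecting one coordinate in both vectors. With independent standard Gaussian vectors $G,G'$ we obtain
$$k(p_n-p)\to-\frac d9\,\mathbb E\big[\operatorname{sgn}(G^{\mathrm T}G')\,\mathrm{He}_3(G_1)\,\mathrm{He}_3(G_1')\big].$$

Put $e=G'/\|G'\|$. Then
$$\mathbb E[\operatorname{sgn}(G^{\mathrm T}e)\,\mathrm{He}_3(G_1)\mid e]=-\sqrt{2/\pi}\;e_1^3 .$$
The vector $e$ is independent of $\|G'\|$, and $\mathbb E\|G'\|^3=(d+1)\mu_d$. Hence
$$\mathbb E[e_1^3\,\mathrm{He}_3(G_1')]=\frac{15(d+1)\mu_d}{d(d+2)(d+4)}-\frac{9\mu_d}{d(d+2)}=\frac{(6d-21)\mu_d}{d(d+2)(d+4)} .$$
Substitution proves (a).

*(b)* Let $M=\binom k2$. For one group of $k$ equal regressors, define $\xi\in\mathbb R^m$ by
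$$\xi_i=M^{-1/2}\sum_{s<t}\alpha_{i,s}\alpha_{i,t}N_sN_t,\qquad0\le i<m .$$
SPS ranks the coordinates of the sum of $d$ independent copies of $\xi$. This vector has mean zero, identity covariance and all moments.

It also satisfies Cramér's condition. Given $v\in\mathbb R^m$, consider the sign pattern with $\alpha_{i,t}=1$ for $t\ge2$ and $|\sum_iv_i\alpha_{i,1}|=\|v\|_1$. On this pattern, $v^{\mathrm T}\xi$ is affine in $N_1$ with slope $\pm M^{-1/2}\|v\|_1(N_2+\dots+N_k)$. Its conditional characteristic function tends to zero as $\|v\|\to\infty$, by the Riemann–Lebesgue lemma. Hence
$$\limsup_{\|v\|\to\infty}|\mathbb Ee^{\mathrm iv^{\mathrm T}\xi}|\le1-2^{-k(m-1)} .$$
All of this also holds for the symmetrized noise.

Under these conditions, the probability that the normalized sum lies in a fixed finite union of convex sets equals the integral of the one-term Edgeworth density, up to $o(d^{-1/2})$ [21, Section 20]. Let $T(z)$ be the $(m-q)$th smallest of $z_1,\dots,z_{m-1}$. The expansion applies to both $\{z_0<T\}$ and $\{z_0\le T\}$, so ties are negligible.

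In $\mathbb E[\xi_i\xi_j\xi_l]$, the three pairs $\{s,t\}$ must form a triangle or coincide. Triangles involve only variances, and are unchanged by symmetrization. Coinciding pairs contribute $4/\sqrt M$ if $(i,j,l)$ is a permutation of $(0,r,r)$ for some $r\ge0$, and zero otherwise. They contribute nothing for the symmetrized noise. Subtracting the two expansions gives, for a standard Gaussian vector $z$,
$$\sqrt d\,(p_n-p)\to\frac2{3\sqrt M}\,\mathbb E\Big[\mathrm{He}_3(z_0)+3z_0\sum_{i\ge1}(z_i^2-1);\ z_0<T\Big].$$
Integrating over $z_0$ turns the expectation into
$$\mathbb E[(1-T^2)\phi(T)]-3\,\mathbb E\Big[\phi(T)\sum_{i\ge1}(z_i^2-1)\Big].$$
The function $T$ is Lipschitz and positively homogeneous. Gaussian integration by parts therefore shows that the last expectation equals $\mathbb E[T\phi'(T)]=-\mathbb E[T^2\phi(T)]$. This proves (b).

*(c)* Since $\sqrt2$ is irrational, $|V_1|=|V_0|$ holds only when all signs $\alpha_{1,t}$ agree. So the atom of $F$ at $Z_0$ has mass $2^{1-n}$. Given the number of positive noise terms, the variable $U_0$ in (2) is thus uniform on a fixed interval of length $2^{1-n}$.

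This number is binomial, and its most likely value has probability at least $c/\sqrt n$. Consequently,
$$2\sup_{0\le u\le1}|\mathbb P(U_0\le u)-u|\ge c/\sqrt n-2^{1-n}.$$
The law of $U_0$ is continuous and does not depend on $m$. By (2), $p_n\to\mathbb P(U_0\le p)$ as $m\to\infty$ with $p$ a fixed rational number. Since the rationals are dense, this proves (c). $\Box$
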